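# The Worst-Case Runtime Exponent of MMAS* for the Minimum Cut Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ant Colony Optimization (ACO) combines heuristic information with pheromone values, and its performance depends on the influence given to each. We quantify this dependence for the algorithm MMAS* of Kötzing, Lehre, Neumann and Oliveto for the minimum cut problem. Let the heuristic exponent be $\beta$ and the effective pheromone ratio be $(h/\ell)^\alpha=n^\gamma$, for constants $\beta>0$ and $\gamma\ge0$. We prove that the worst-case expected optimization time on simple weighted graphs with $n$ vertices is $\exp(n^{\varphi+o(1)})$, where

$$\varphi=\min\Big\{1,\ \max\Big\{2-2\beta,\ \frac{\gamma}{\beta},\ 2-\frac{2-\gamma}{\beta}\Big\}\Big\}.$$

For $1<\beta<2$ and $\gamma<2-\beta$ we also determine the leading constant in the exponent. For instance, with $\beta=3/2$ and no pheromones the worst case is $\exp((\kappa+o(1))n^{2/3})$ with $\kappa\approx1.58$, whereas the known lower bound was $\exp(\Omega(n^{1/2}))$. If the parameters depend arbitrarily on $n$, the worst-case expected time is polynomial exactly when $(h/\ell)^\alpha=O(1)$ and $|\beta-1|=O(1/\log n)$.

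**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Theory, Algorithms

**Keywords:** Ant Colony Optimization, Min-cut, Random Contraction, Lower Bounds

## 1. INTRODUCTION

An ACO algorithm builds a solution from randomly chosen components. Each choice is guided by a fixed heuristic value, raised to a power $\beta$, and by a pheromone value, raised to a power $\alpha$. Runtime analyses typically identify some parameter settings that work and some that fail. To understand how the two sources of information interact, one needs upper and lower bounds that agree across the parameter space.

Building on the analysis of minimum spanning trees by Neumann and Witt [10], Kötzing, Lehre, Neumann and Oliveto [7] studied the algorithm MMAS* for minimum cuts. It uses edge weights as heuristic values and has two pheromone levels $h\ge\ell$. Write $c=(h/\ell)^\alpha$. For $\beta=c=1$, each iteration is a run of the random contraction procedure of Karger and Stein [5]. For $\beta=1$, it is shown in [7] that the expected optimization time is $O\big(\binom{n-2+2c}{n-2}\big)$, and an exponential lower bound is given for $c\ge(1+\varepsilon)n$. That paper also proves a lower bound of $\exp(\Omega(n^{\beta-1}))$ for $1<\beta\le2$, and superpolynomial lower bounds for $\beta=0$ and certain values of $c$. It has no upper bound for $\beta\neq1$ and no result for $0<\beta<1$.

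Other biased contraction procedures have been examined since. Jenner, Fita Sanmartín and Hamprecht [4] show that a broad class of them fails for $s$-$t$ cuts and normalized cuts. Moseley, Niaparast and Singh [9] accelerate random contraction using predictions. The influence of the ratio of two pheromone levels has been analyzed for sorting and LeadingOnes [6]. To our knowledge, no published work improves the bounds of [7].

Here we determine the worst-case exponent for every constant $\beta\ge0$ and every ratio $c=n^\gamma$ with constant $\gamma\ge0$. Let $T$ be the worst-case expected optimization time on connected simple graphs with $n$ vertices and positive weights. Table 1 lists our bounds, in which

$$\kappa_\beta=\max_{x>0}\big[x\ln(1+x^{-\beta})+x^{1-\beta}\ln(1+x^\beta)\big].$$

| Row | Parameters | $\ln T$ |
|---|---|---|
| 1 | $1<\beta<2$, $\gamma<2-\beta$ | $(\kappa_\beta+o(1))\,n^{2-(2-\gamma)/\beta}$ |
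| 2 | $\beta=1$, $\gamma<1$ | $\Theta(n^\gamma\ln n)$ |
| 3 | $\frac12<\beta<1$, $\gamma=0$ | $(2^{3\beta-2}(2\beta-1)+o(1))\,n^{2-2\beta}\ln n$ |
| 4 | $\frac12<\beta<1$, $0<\gamma<2\beta(1-\beta)$ | $\Theta(n^{2-2\beta}\ln n)$ |
| 5 | $\frac12<\beta<1$, $2\beta(1-\beta)\le\gamma<\beta$ | $\Omega(n^{\gamma/\beta}\ln n)$ and $O(n^{\gamma/\beta}\ln^{1/\beta}n)$ |
| 6 | $\frac12<\beta=\gamma<1$ | $n^{1+o(1)}$ |
| 7 | all other cases | $\Omega(n)$ and $O(n\ln n)$ |

**Table 1: Worst-case expected optimization time for $c=n^\gamma$.**

The lower bounds also hold with probability $1-o(1)$, except when $\frac12<\beta<1$ and $2\beta(1-\beta)<\gamma<1$. There we prove them only for the expectation.

The two sides of $\beta=1$ behave differently. For $\beta>1$, the distortions caused by the heuristic and by the pheromones multiply. For $\beta<1$ they only add, up to logarithmic factors. The contraction argument of [5, 7] yields only $\ln T=O(c\,n^{2|\beta-1|}\ln n)$, so both sides require new upper bounds as well as new instances. For $\beta>1$ we use a comparison of undirected and directed random graphs [8], extending its use by Biskup, Chayes and Smith [1] for the complete graph. For $\beta<1$ we follow the pheromones over the whole run by drift analysis [3].

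Section 2 defines the algorithm and collects our tools. Section 3 proves the upper bounds. Section 4 constructs the hard instances and combines the results.

## 2. THE ALGORITHM

The input is a connected simple graph $G=(V,E)$ with $n\ge3$ vertices and weights $w\colon E\to\mathbb R_{>0}$. A cut is the set of edges between two nonempty *sides* $V_1$ and $V_2$ that partition $V$. We seek a cut of least total weight.

A solution is a forest with $n-2$ edges. Its two components define a cut, whose weight we denote by $f$. MMAS* puts pheromone $h$ on the edges of the best-so-far forest $F$ and $\ell$ on all others, where $h\ge\ell>0$ and $\alpha\ge0$. Only $c=(h/\ell)^\alpha\ge1$ affects the choices. We therefore define the *rate* of an edge by

$$r_F(e)=\begin{cases}c\,w(e)^\beta,&\text{if }e\in F;\\ w(e)^\beta,&\text{otherwise.}\end{cases}$$

The procedure **Construct**$(F)$ starts from the graph $(V,\emptyset)$. An edge is *feasible* if it joins two different components. In each of $n-2$ steps, the procedure adds a feasible edge chosen with probability proportional to its rate. This is the walk on the construction graph of [7].

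**Algorithm 1: MMAS\*.**
```
1  F ← Construct(∅)
2  repeat forever
3      F' ← Construct(F)
4      if f(F') < f(F) then F ← F'
```

An iteration is one call of Construct, and it *succeeds* if it yields a minimum cut. The *optimization time* is the number of iterations up to the first success. We write $T=T(n,\beta,c)$ for the supremum of its expectation over all inputs with $n$ vertices.

Construct has a standard description in continuous time. Give each edge an independent exponential clock with its rate. When a clock rings, add the edge if it is feasible, and stop when two components remain. By memorylessness this gives the same distribution, and the clocks may be restarted after any step.

For an integer $k\ge1$ and reals $\rho,x,y>0$, let

$$B(k,\rho)=\prod_{i=1}^k\Big(1+\frac\rho i\Big),\qquad H(x,y)=\int_0^x\ln\Big(1+\frac yv\Big)dv=x\ln\Big(1+\frac yx\Big)+y\ln\Big(1+\frac xy\Big).$$

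By memorylessness, $1/B(k,R/d)$ is the probability that $k$ independent clocks of rate $d$ all ring before a further clock of rate $R$. We have $\ln B(k,\rho)\le\rho(1+\ln k)$, and comparing the sum with the integral gives

$$H(k,\rho)-1-\ln(1+\rho)\le\ln B(k,\rho)\le H(k,\rho).\tag{1}$$

In particular,

$$\ln B(k,\rho)=\begin{cases}(1+o(1))\,\rho\ln(k/\rho),&\text{if }\rho=\Omega(1)\text{ and }\rho=o(k);\\ \Omega(k),&\text{if }\rho=\Omega(k).\end{cases}\tag{2}$$

The function $H$ is homogeneous of degree one, and $\kappa_\beta=\max_xH(x,x^{1-\beta})$. For $\beta>1$ this maximum exists, since the expression tends to $0$ as $x\to0$ and as $x\to\infty$.

The following lemma is known; see [8] and [1, Lemma 3.2]. We include its short proof.

**LEMMA 1.** *Let $p_{uv}=p_{vu}$ be probabilities on the pairs of a finite vertex set, and let $Z$ be a set of vertices. Form a random graph by including each edge $\{u,v\}$ independently with probability $p_{uv}$. Form a random digraph by including each arc $(u,v)$ independently with probability $p_{uv}$. The probability that every vertex has a path to $Z$ is the same in both.*

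**PROOF.** Start with $S=Z$. While there is an untested pair $(u,v)$ with $u\notin S$ and $v\in S$, test the first such pair, and add $u$ to $S$ if the edge or arc is present. No pair is tested in both directions, so the process has the same distribution in both models. At the end, $S$ is the set of vertices with a path to $Z$. $\square$

## 3. UPPER BOUNDS

Throughout this section we fix a minimum cut $C$ and scale the weights so that $w(C)=1$. Scaling does not affect the algorithm. Let $R$ be the total rate of $C$. During a construction, let $Q$ be the total rate of the feasible edges outside $C$. If no edge of $C$ has been chosen so far, the next step avoids $C$ with probability $(1+R/Q)^{-1}$. An iteration that avoids $C$ in every step succeeds.

**LEMMA 2.** *Suppose there are $k+2$ components and no edge of $C$ has been chosen. Then $Q\ge k^\beta n^{2-2\beta}/2$ if $\beta\ge1$, and $Q\ge2^{-\beta}k$ if $0\le\beta\le1$.*

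**PROOF.** The edges leaving any component weigh at least $1$ in total. Hence the feasible edges outside $C$ weigh at least $(k+2)/2-1=k/2$. There are at most $n^2/2$ of them. For $\beta\ge1$, convexity gives $Q\ge(k/2)^\beta(n^2/2)^{1-\beta}$, as claimed.

Let $\beta\le1$. As long as some feasible edge outside $C$ has weight at least $1/2$, merge its two components. If $i$ merges occur, the edges used have total rate at least $2^{-\beta}i$. The remaining feasible edges outside $C$ have total weight at least $(k-i)/2$. Each has weight $w<1/2$, so $w^\beta\ge2^{1-\beta}w$. Their total rate is therefore at least $2^{-\beta}(k-i)$. $\square$

With this lemma, the argument of [5, 7] extends to all $\beta$.

**THEOREM 1.** *For all $\beta\ge0$ and $c\ge1$, we have $T\le B(n,2c\,n^{2|\beta-1|})$. If $\beta\le1$, then $T\le B(n,2^{3\beta-2}c\,n^{2-2\beta})$.*

**PROOF.** If $\beta\ge1$, then $R\le c$, so $R/Q\le2cn^{2\beta-2}/k$ by Lemma 2. If $\beta\le1$, concavity gives $R\le c|C|^{1-\beta}\le c(n^2/4)^{1-\beta}$, so $R/Q\le2^{3\beta-2}cn^{2-2\beta}/k$. Multiplying $(1+R/Q)^{-1}$ over $k=1,\dots,n-2$ bounds the success probability of every iteration from below by the reciprocal of the stated value. $\square$

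For $\beta<1$, this proof allows all of the up to $n^2/4$ edges of $C$ to be reinforced. We next show that forests with many edges of $C$ arise too rarely to matter, even in expectation.

**THEOREM 2.** *Let $0<\beta<1$, $c\ge1$ and $L=1+\ln n$. Then*

$$\ln T\le24\,n^{2-2\beta}L+3\,(8cL)^{1/\beta}.$$

**PROOF.** Consider an iteration that starts from $F$ and constructs $F'$. Let $J=|F\cap C|$ and $J'=|F'\cap C|$. By concavity, $R\le n^{2-2\beta}+cJ^{1-\beta}$. Distinguishing whether $J^\beta\ge8cL$ shows that $8cLJ^{1-\beta}\le J+(8cL)^{1/\beta}$. Put

$$S=8n^{2-2\beta}L+(8cL)^{1/\beta},\qquad K=\max\{J,4S\}\ge32.$$

Then

$$\ln B(n,2R)\le2RL\le(J+S)/4\le5K/16.$$

By Lemma 2, the iteration succeeds with probability at least $1/B(n,2R)\ge e^{-5K/16}$.

We now bound $J'$. Since $w^\beta\ge\min\{w,1\}$, every cut has total rate at least $1$. With $i$ components, the feasible edges therefore have total rate at least $i/2$. Whatever has been chosen before, the next edge lies in $C$ with probability at most $2R/i$. Thus

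$$\mathrm E[2^{J'}]\le\prod_{i=3}^n(1+2R/i)\le e^{5K/16}.$$

Define a potential that equals $2^K$ until the first success and $0$ afterwards. A success lowers it by $2^K$. A failure raises it by at most $2^{J'}$, whether or not $F'$ is accepted. The expected decrease per iteration is at least

$$2^Ke^{-5K/16}-e^{5K/16}\ge e^{6K/16}-e^{5K/16}\ge1,$$

where we used $\ln2>11/16$. Summing over the iterations, as in the additive drift theorem [3], shows that the expected optimization time is at most the initial potential $2^{4S}\le e^{3S}$. $\square$

We turn to $\beta>1$, where the bound will be optimal including its constant.

**THEOREM 3.** *Let $1<\beta<2$ be constant, let $1\le c\le n^{2-\beta}$, and put $s=c^{1/\beta}n^{2-2/\beta}$. On every input and for every $F$, an iteration succeeds with probability at least $\exp(-(\kappa_\beta+o(1))s)$. Hence $\ln T\le(\kappa_\beta+o(1))s$.*

The proof divides a construction into three phases. The first and last avoid $C$ with probability $e^{-o(s)}$. In the middle phase, simplicity of $G$ forces almost every component to spread its weight over many neighbors. By Lemma 1, it is then almost enough that each component independently acquires one outgoing arc.

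**PROOF.** All asymptotic terms are uniform in $G$, $F$ and $c$. We have $n^{2-2/\beta}\le s\le n$, so every fixed power of $\ln n$ is $s^{o(1)}$. Put $M=n^2/s$ and multiply all rates by $M^{\beta-1}$. Now $R\le cM^{\beta-1}=s$, and Lemma 2 reads

$$Q\ge(s/2)(k/s)^\beta.\tag{3}$$

*Phase 1* lasts until $Q\le s\ln n$. A step of this phase with $k+2$ components avoids $C$ with probability at least

$$e^{-R/Q}\ge\exp\big(-\min\{1/\ln n,\ 2(s/k)^\beta\}\big).$$

Use the first term of the minimum for $k\le s\sqrt{\ln n}$ and the second for larger $k$. The minima then sum to $O\big(s/\sqrt{\ln n}+s(\ln n)^{(1-\beta)/2}\big)=o(s)$. So the phase avoids $C$ with probability $e^{-o(s)}$.

Condition on such an outcome, and call the resulting components *parts*. By (3), their number $K$ is $O(s\ln n)$.

*Phase 2* restarts the clocks and runs them for time $t/\theta$. Here $\theta=(1-1/\ln n)^\beta$, and $t>0$ is a constant chosen below.

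Let $\Gamma=(\ln n)^{4/(\beta-1)}$. Call an edge between two parts *light* if it is outside $C$ and has weight at most $\Gamma/M$. An edge of weight $w>\Gamma/M$ has rate at least $w(Mw)^{\beta-1}\ge w\ln^4n$. Since $Q\le s\ln n$, the non-light edges between parts weigh at most $1+s/\ln^3n$ in total.

Call a part *regular* if it has at most $(n/s)\ln^2n$ vertices and the non-light edges leaving it weigh at most $1/\ln n$ in total. Only $O(s/\ln^2n)$ parts are not regular.

For distinct parts $P,P'$, let $a(P,P')$ be the sum of $M^{\beta-1}w(e)^\beta$ over the light edges between them. This is at most their total rate. Put $a(P)=\sum_{P'}a(P,P')$ and $x_P=n/(s|P|)$, so that $\sum_P1/x_P=s$.

If $P$ is regular, the light edges leaving it weigh at least $1-1/\ln n$ and number at most $n|P|$. By convexity,

$$a(P)\ge\theta M^{\beta-1}(n|P|)^{1-\beta}=\theta x_P^{\beta-1},\qquad\text{where }x_P\ge1/\ln^2n.\tag{4}$$

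If $P'$ is regular too, then $a(P,P')\le|P||P'|\Gamma^\beta/M\le\Gamma^\beta(\ln^4n)/s$. Hence there is $\delta=s^{-1+o(1)}$ with

$$a(P,P')/a(P)\le\delta\quad\text{for all distinct regular }P,P'.\tag{5}$$

Give each ordered pair $(P,P')$ an independent clock of rate $a(P,P')$. Let $D$ be the digraph of the arcs that ring by time $t/\theta$. Let $\mathcal E$ be the event that every regular part has an outgoing arc in $D$. With $g(z)=-\ln(1-e^{-z})$, inequality (4) gives

$$-\ln\Pr[\mathcal E]\le\sum_{P\text{ regular}}g(tx_P^{\beta-1})\le s\,\Psi(t),\qquad\text{where }\Psi(t)=\sup_{x>0}x\,g(tx^{\beta-1}).$$

Condition on $\mathcal E$, and map each regular part to the head of its earliest arc. The identity of the earliest of several exponential clocks is independent of its ringing time. The values of this map are therefore independent, and $P$ is mapped to $P'$ with probability $a(P,P')/a(P)$.

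A regular part $P$ lies on a cycle of length $i$ of this map with probability at most $\delta$. Indeed, the first $i-1$ steps from $P$ must visit new regular parts, after which the next step returns to $P$ with probability at most $\delta$ by (5). The expected number of cycles is thus at most $K\delta\sum_{i\le K}1/i\le s^{o(1)}$. By Markov's inequality, there are at most $s^{o(1)}$ cycles with conditional probability at least $1/2$.

In that case, take one part from each cycle together with all parts that are not regular. This gives a set of at most $q=O(s/\ln^2n)$ parts that every part can reach in $D$. There are at most $(n+1)^q=e^{o(s)}$ sets of at most $q$ parts. So for some fixed such set $Z$, every part reaches $Z$ with probability at least $e^{-s\Psi(t)-o(s)}$.

By Lemma 1, with at least this probability the light edges that ring during Phase 2 connect every part to $Z$. Independently, no edge of $C$ rings during the phase with probability at least $e^{-st/\theta}=e^{-st-o(s)}$. If both events occur, the construction has avoided $C$, and it has either finished or reached at most $q$ components.

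*Phase 3* consists of the remaining steps. By (3), it avoids $C$ with probability at least $(1+2s^\beta)^{-q}=e^{-o(s)}$.

Altogether, the success probability is at least $\exp(-(t+\Psi(t)+o(1))s)$. It remains to choose $t$. The function $z^{1/(\beta-1)}g(z)$ tends to $0$ at both ends of $(0,\infty)$, so it has a maximizer $z_0$. Put

$$x_0=(e^{z_0}-1)^{1/\beta},\qquad t=z_0x_0^{1-\beta}.$$

The substitution $z=tx^{\beta-1}$ shows that the supremum defining $\Psi(t)$ is attained at $x_0$. Since $z_0=\ln(1+x_0^\beta)$ and $g(z_0)=\ln(1+x_0^{-\beta})$, we obtain

$$t+\Psi(t)=x_0^{1-\beta}\ln(1+x_0^\beta)+x_0\ln(1+x_0^{-\beta})\le\kappa_\beta.\qquad\square$$

## 4. LOWER BOUNDS

Each graph constructed in this section has a unique minimum cut $C$, of weight $1$. We again write $R$ for its total rate, and we assume that $n$ is sufficiently large.

We call a family of graphs *$N$-hard* if, with probability $1-o(1)$, the first iteration fails with an outcome after which each iteration up to the first success succeeds with conditional probability at most $1/N$. The expected optimization time is then at least $(1-o(1))N$. By the union bound, the optimization time is also at least $N/n$ with probability $1-o(1)$.

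Our main tool extends the argument of [1, Lemma 3.3] to unequal rates and a random deadline.

**LEMMA 3.** *Let $P_0,\dots,P_k$ partition a side $V_1$ of $C$ into nonempty sets. Let $d_i$ be the total rate of the edges between $P_i$ and $V_1\setminus P_i$, and let $d\ge(d_1+\dots+d_k)/k$. Then Construct yields $C$ with probability at most $1/B(k,R/d)$.*

**PROOF.** Let $\sigma$ be the first time an edge of $C$ rings. It is exponential with rate $R$ and independent of the other clocks. If the construction is still running at time $\sigma$, it chooses that edge. So $C$ is produced only if the edges inside $V_1$ that ring before $\sigma$ connect $V_1$.

Condition on $\sigma$, contract each $P_i$, and apply Lemma 1 with $Z=\{P_0\}$. In the digraph, each of $P_1,\dots,P_k$ needs an outgoing arc. The conditional probability is therefore at most

$$\prod_{i=1}^k(1-e^{-d_i\sigma})\le(1-e^{-d\sigma})^k,$$

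since $\ln(1-e^{-x})$ is concave and increasing. The expectation of the right side is the probability that $k$ clocks of rate $d$ ring before $\sigma$, which is $1/B(k,R/d)$. $\square$

### 4.1 Lower Bounds for $\beta\ge1$

In the instance of [7], a heavy edge competes with single vertices, each of which spreads its weight over about $n$ edges. We replace these vertices by blocks, which can spread the same weight over many more edges.

**DEFINITION 1.** *For $1\le k\le n-2$, the graph $X_{n,k}$ has sides $V_1$ and $V_2=\{z\}$. The set $V_1$ is divided as evenly as possible into blocks $P_0,\dots,P_k$. Let $b=\lfloor(n-1)/(k+1)\rfloor$. Each block is spanned by a path of edges of weight $2$. Any two vertices in different blocks are joined by an edge of weight*

$$u=\frac{1+1/n}{b(n-1-b)}.$$

*The cut $C$ is a single edge of weight $1$ from $z$ to $V_1$.*

Every other cut either splits a block or contains at least $b(n-1-b)$ edges of weight $u$. Hence $C$ is the unique minimum cut.

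**THEOREM 4.**

*(a) Let $1<\beta<2$ be constant and $1\le c=o(n^{2-\beta})$. For a suitable $k$, the graphs $X_{n,k}$ are $N$-hard with $\ln N=(\kappa_\beta-o(1))\,c^{1/\beta}n^{2-2/\beta}$.*

*(b) For all $\beta\ge1$ and $c\ge1$, possibly depending on $n$, the graphs $X_{n,n-2}$ are $B(n-2,\rho)$-hard with $\rho=\min\{c,n\}(n/2)^{\beta-1}/12$.*

**PROOF.** Every non-optimal solution contains the edge of $C$, so $R=c$ after a failed first iteration. There are at most $n^2/2$ edges between blocks, and fewer than $n$ of them are reinforced. Thus $\sum_id_i\le u^\beta(n^2+2cn)$. By Lemma 3, each later iteration up to the first success succeeds with probability at most $1/B(k,\rho_c)$, where

$$\rho_c=\frac{ck}{u^\beta(n^2+2cn)}.$$

The first iteration succeeds with probability at most $1/B(k,\rho_1)$.

(a) Put $s=c^{1/\beta}n^{2-2/\beta}=o(n)$. Let $x$ attain the maximum in $\kappa_\beta$, and take $k=\lceil xs\rceil$. Then $u\sim k/n^2$. As $c=o(n)$,

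$$\rho_c\sim c\,k^{1-\beta}n^{2\beta-2}\sim x^{1-\beta}s.$$

Also $\rho_1\sim(n^2/k)^{\beta-1}\to\infty$, so the first iteration fails with probability $1-o(1)$. By (1) and the homogeneity of $H$, we get $\ln B(k,\rho_c)=(\kappa_\beta+o(1))s$.

(b) Here $k\ge n/2$ and $u\le2/n$. Therefore

$$\rho_c\ge\Big(\frac n2\Big)^{\beta-1}\frac{cn}{4(n+2c)}\ge\rho.$$

In particular $\rho_1\ge1/12$, and the first iteration fails with probability $1-o(1)$ by (2). $\square$

**Remark.** Part (b) confirms the conclusion of [7] that $\beta=1$ and $c\ge(1+\varepsilon)n$ lead to exponential time. However, the bound $(c/n)^n$ stated in Theorem 2 of [7] is too strong for the graph used there, which consists of two unit-weight $n$-cliques joined by an edge $e$ of weight $n-2$.

To see this, let $F$ be non-optimal. Then $F\setminus\{e\}$ has $2n-3$ edges, and adding one suitable edge gives spanning trees of both cliques. An iteration succeeds if all these edges ring by time $1/c$ and $e$ does not. This has probability

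$$e^{-(n-2)}(1-1/e)^{2n-3}(1-e^{-1/c})\ge e^{-2n}/(2c).$$

The expected time on that graph is thus $O(ce^{2n})$, which is $o((c/n)^n)$ for $c\ge8n$.

### 4.2 Lower Bounds for $0<\beta\le1$

For $\beta<1$, a minimum cut made of many light edges has a large rate. We first exploit this in the absence of pheromones.

**THEOREM 5.** *Let $\frac12<\beta<1$ be constant and $c=1$. There are $N$-hard graphs with $\ln N=(2^{3\beta-2}(2\beta-1)-o(1))\,n^{2-2\beta}\ln n$.*

**PROOF.** Take cycles on $k=\lceil n/2\rceil$ and $n-k$ vertices, with all edges of weight $1/2+1/n$. Let $C$ consist of all edges between them, with equal weights summing to $1$. Every other cut splits a cycle and weighs more than $1$.

To produce $C$, at least $k-1$ edges of the first cycle must ring before any edge of $C$. This has probability

$$\prod_{i=2}^k\frac{i}{i+\rho}=\frac{1+\rho}{B(k,\rho)},\qquad\text{where }\rho=\frac{(k(n-k))^{1-\beta}}{(1/2+1/n)^\beta}\sim2^{3\beta-2}n^{2-2\beta}.$$

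The claim follows from (2). $\square$

For large $c$ this argument breaks down, because reinforcing the cycle edges helps the algorithm. We prevent such help by adding very light *decoy* edges that attract the pheromone instead.

**DEFINITION 2.** *Let $0<\beta\le1$, $m=\lfloor n/3\rfloor$ and $0\le j\le m/2$. The graph $Y_{n,j}$ has a side $V_2$ with $m$ vertices. Its side $V_1$ consists of a set $U$ of $n-2m$ vertices and of $m$ further vertices called satellites.*

- *Each of $U$ and $V_2$ is spanned by a path of edges of weight $n^{4/\beta}$.*
- *Each satellite has a main edge of weight $2$ to a vertex of $U$. It also has $m-1$ decoy edges, each of weight $(m-1)^{-1/\beta}$, to other vertices of $U$.*
- *If $j=0$, then $C$ consists of all edges between $V_2$ and $m$ vertices of $U$, each of weight $1/m^2$.*
- *If $j\ge1$, then $C$ consists of $j$ edges of weight $1/j$ from one vertex of $V_2$ to distinct satellites.*

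Call a satellite *plain* if it is not incident with $C$, and put $k=\lceil m/8\rceil$. A solution $F$ is a *trap* if it meets two conditions. First, its cut separates one plain satellite from all other vertices. Second, at least $k$ plain satellites are incident with no edge of $F$ except possibly one decoy.

**PROPOSITION 1.** *A trap is never replaced by a non-optimal solution. An iteration that starts from a trap succeeds with probability at most $1/B(k,R/(3+4c/n))$.*

**PROOF.** The cut of a trap has weight $2+(m-1)^{1-1/\beta}\le3$. Any cut other than $C$ splits $U$, splits $V_2$, or separates a satellite from $U$. In each case it has at least this weight, which proves the first claim.

For the second, apply Lemma 3 with the $k$ satellites from the definition of a trap as $P_1,\dots,P_k$. Each has $d_i\le2^\beta+1+c/(m-1)\le3+4c/n$. $\square$

**PROPOSITION 2.** *The following hold uniformly in $\beta\in(0,1]$. For $j\in\{0,1\}$, the first solution is a trap with probability $1-o(1)$. For $1\le j\le m/2$, it is a trap containing all of $C$ with probability at least $\frac12(50n)^{-j}$.*

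**PROOF.** For a satellite $v$, let $\xi_v$ be the first time an edge from $v$ to $U$ rings. These times are independent and exponential with rate $1+2^\beta\in[2,3]$. The first such edge is a decoy with probability at least $1/3$. Let $\mathcal E$ be the event that

1. all path edges ring before time $n^{-3}$,
2. all plain satellites have $\xi_v>n^{-3}$, and at least one has $\xi_v>2$, and
3. for at least $k$ plain satellites, the first edge to ring is a decoy.

Path edges have rate $n^4$, and there are at least $m/2$ plain satellites. Union and Chernoff bounds give $\Pr[\mathcal E]=1-o(1)$. On $\mathcal E$, the set $U$ is connected before any edge at a plain satellite rings. A plain satellite can then receive only its first edge, so the second condition for a trap holds.

Let $j\le1$, and let $\sigma$ be the first time an edge of $C$ rings. Its rate is at least $1$, so it exceeds all $\xi_v$ with probability at most $1/B(m,1/3)=o(1)$. The largest $\xi_v$ belongs to a plain satellite with probability at least $1-1/m$. Hence, with probability $1-o(1)$, the event $\mathcal E$ occurs and one plain satellite stays isolated until all other vertices are connected. The solution is then a trap.

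For general $j\ge1$, require in addition to $\mathcal E$ that each non-plain satellite has $1<\xi_v<2$ and that its edge of $C$ rings before time $1$. These $j$ requirements are independent of each other and of $\mathcal E$. Each has probability at least

$$e^{-3}(1-e^{-2})\cdot j^{-\beta}/2\ge1/(50n).$$

If they hold, every edge of $C$ is chosen, since it rings while its satellite and some plain satellite are still isolated. By time $2$, all vertices other than plain satellites are connected. The final cut therefore isolates the plain satellite with the largest $\xi_v$. $\square$

**THEOREM 6.** *Let $0<\beta\le1$ and $c\ge1$, possibly depending on $n$.*

*(a) If $c\le n$, the graphs $Y_{n,0}$ are $B(k,m^{2-2\beta}/7)$-hard.*

*(b) The graphs $Y_{n,1}$ are $B(k,\min\{c,n\}/7)$-hard.*

*(c) If $c\le n$ and $1\le j\le m/2$, the expected optimization time on $Y_{n,j}$ is at least $\frac12(50n)^{-j}B(k,cj^{1-\beta}/7)$.*

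**PROOF.** Combine Propositions 1 and 2. In (a), we have $R\ge m^{2-2\beta}$. In (b), every trap contains the single edge of $C$, so $R=c$. In (c), a trap containing $C$ gives $R=cj^{1-\beta}$. $\square$

Part (c) weighs the small probability of an unfavorable start against the long time needed to recover from it. We now choose $j$.

**COROLLARY 1.** *Let $0<\beta<1$ and $0<\gamma\le1$ be constants, and let $c=n^\gamma$. Then $\ln T$ is $\Omega(n^{\gamma/\beta}\ln n)$ if $\gamma<\beta$, at least $n^{1-o(1)}$ if $\gamma=\beta$, and $\Omega(n)$ if $\gamma>\beta$.*

**PROOF.** With $\rho=cj^{1-\beta}/7$, Theorem 6(c) gives

$$\ln T\ge\ln B(k,\rho)-(1+o(1))\,j\ln n.$$

If $\gamma<\beta$, take $j=\lfloor(\varepsilon c)^{1/\beta}\rfloor$ with $\varepsilon=(1-\gamma/\beta)/14$. Then $\rho\sim j/(7\varepsilon)$, and (2) gives $\ln B(k,\rho)\sim2j\ln n$.

Otherwise take $j=\lfloor n/(\ln n)^{2/\beta}\rfloor$. If $\gamma=\beta$, then $\rho\sim j(\ln^2n)/7=o(n)$, and (2) gives $\ln T=\Omega(j\ln^2n)$. If $\gamma>\beta$, then $\rho\ge n$, so $\ln B(k,\rho)=\Omega(n)$, while $j\ln n=o(n)$. $\square$

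### 4.3 Lower Bounds for $\beta=0$

For $\beta=0$ we use a variant of the complete graph from Section 4.3 of [7]. We also use the idea given there of trapping the algorithm at a single-vertex cut. Lemma 3 then handles all pheromone ratios at once.

**THEOREM 7.** *For $\beta=0$ and every $c\ge1$, possibly depending on $n$, there are $e^{\Omega(n)}$-hard graphs.*

**PROOF.** Divide the complete graph into sides of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Give the edges of $C$ equal weights summing to $1$. Within each side, use equal weights such that every vertex has weighted degree $3$.

A cut that splits $V_i$ has weight at least $3-1/|V_i|$ inside $V_i$. It either splits the other side too, or separates a vertex of $V_i$ from that entire side, which adds $1/|V_i|$. Thus every cut other than $C$ weighs at least $3$, and only $C$ improves on a single-vertex cut.

In the first iteration the edges ring in uniformly random order. By a theorem of Bollobás and Thomason [2], with probability $1-o(1)$ this random graph process becomes connected at the moment its last isolated vertex disappears. In that case the first solution is a single-vertex cut, and it is kept until the first success.

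In each of the first $\lfloor n/8\rfloor$ steps, both sides contain at least $n/4-1$ isolated vertices. Each of these steps therefore chooses an edge of $C$ with conditional probability at least $1/10$. By a Chernoff bound, the first solution contains at least $n/100$ edges of $C$ with probability $1-o(1)$. Then $R=\Omega(n^2+cn)$.

Apply Lemma 3 to the partition of $V_1$ into single vertices, with $k=|V_1|-1$ and $d=(n^2+2cn)/k$. We get $R/d=\Omega(k)$, and (2) completes the proof. $\square$

### 4.4 Comparison with the Upper Bounds

**THEOREM 8.** *For constants $\beta,\gamma\ge0$, the time $T(n,\beta,n^\gamma)$ satisfies the bounds in Table 1. In particular, it equals $\exp(n^{\varphi+o(1)})$, where $\varphi=1$ for $\beta=0$ and otherwise*

$$\varphi=\min\{1,\ \max\{2-2\beta,\ \gamma/\beta,\ 2-(2-\gamma)/\beta\}\}.$$

**PROOF.** We evaluate $B$ by (2). Row 1 follows from Theorems 3 and 4(a), row 2 from Theorems 1 and 4(b), and row 3 from Theorems 1 and 5. Theorem 2 gives the upper bounds in rows 4 and 5. The lower bound in row 4 is Theorem 6(a), and those in rows 5 and 6 are given by Corollary 1. Theorem 1 gives $\ln T=O(n\ln n)$ in all cases.

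It remains to show $\ln T=\Omega(n)$ in row 7. This row consists of the following cases:

- $\beta=0$, covered by Theorem 7;
- $0<\beta\le\frac12$ and $\gamma<1$, covered by Theorem 6(a);
- $0<\beta<1$ and $\gamma\ge1$, covered by Theorem 6(b);
- $\frac12<\beta<\gamma<1$, covered by Corollary 1;
- $\beta\ge1$ and $\gamma\ge2-\beta$, covered by Theorem 4(b). $\square$

**THEOREM 9.** *Let $\beta_n\ge0$ and $c_n\ge1$ be arbitrary sequences. Then $T(n,\beta_n,c_n)$ is polynomially bounded if and only if $c_n=O(1)$ and $|\beta_n-1|=O(1/\ln n)$.*

**PROOF.** The two conditions together say that $c_nn^{|\beta_n-1|}$ is bounded. In that case Theorem 1 gives $\ln T=O(\ln n)$.

Otherwise, pass to a subsequence on which either $c_n\to\infty$, or $c_n$ is bounded and $n^{|\beta_n-1|}\to\infty$. For each $n$, one of Theorems 4(b), 6(a), 6(b) and 7 then gives $T\ge(1-o(1))B(k_n,\rho_n)$ with $k_n=\Omega(n)$ and $\rho_n\to\infty$. Since $B$ is increasing in $\rho$, estimate (2) shows that $\ln T/\ln n\to\infty$ along the subsequence. $\square$

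## 5. CONCLUSIONS

We have determined the exponent of the worst-case expected optimization time of MMAS* on simple weighted graphs, for every constant $\beta$ and every pheromone ratio $n^\gamma$. The polynomial guarantee of [7] extends only to a window of width $O(1/\log n)$ around $\beta=1$, with a bounded pheromone ratio. Outside this window the loss is gradual: the exponent $\varphi$ stays below $1$ exactly when $\beta>1/2$ and $\gamma<\min\{\beta,2-\beta\}$. Stronger reinforcement never lowers this exponent.

Two questions remain for $\frac12<\beta<1$. The bounds on $\ln T$ in row 5 of Table 1 differ by a factor of $(\ln n)^{1/\beta-1}$, and we do not know which is closer to the truth. Moreover, for $2\beta(1-\beta)<\gamma<1$ our matching lower bound rests on an unlikely first iteration. With high probability, Theorem 6 gives only the exponent $\max\{2-2\beta,\gamma\}$ there. It is open whether the worst-case median in this range is substantially smaller than the worst-case expectation.
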